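# Pseudo-independent documents and the worst-case hardness of learning sub-Gaussian Ad-mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The vertices of a Latent $k$-polytope in $\mathbb R^d$ can be learnt in $L_1$ norm from $O^*(dk/\beta)$ samples once the perturbations are sub-Gaussian with parameter $\beta=\Omega(\ln k)$ (Bhattacharyya & Kannan, 2020b). The known learner takes exponential time. We show that efficient learning requires exponentially larger $\beta$. Under the randomized Exponential Time Hypothesis there is no polynomial time learner at $\beta=k/4$, and we give one at $\beta=O(k\ln^2k)$. This contrasts with the Euclidean norm, where sub-Gaussian tails can always be exploited efficiently.

The lower bound follows from a more general theorem. We turn any 3SAT formula into a distribution on documents whose words, under every scoring of the vocabulary, are distributed almost exactly like independent draws from hidden topics. Finding the topics decides the formula. The same theorem gives worst-case hardness of robust mean estimation for sub-Gaussian distributions in $L_1$ norm.

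## 1. Introduction

Bhattacharyya & Kannan (2020b) proved that Latent $k$-polytopes (**LKP**), a model containing Ad-mixtures, can be learnt from a number of samples linear in the number of parameters. Their theorem asks little of the noise: a sub-Gaussian tail in each $\pm1$ direction, with a parameter $\beta$ of order $\ln k$. In a topic model, $\beta$ is the document length. Their learner, however, enumerates subsets of the data.

We ask whether a theorem of this generality can be made efficient. There is reason for hope, since Euclidean sub-Gaussian mixtures can be learnt in polynomial time at separation $k^{\delta}$ for every $\delta>0$ (Diakonikolas et al., 2024). We show that in $L_1$ norm the answer is no.

The obstacle to such a proof is that sub-Gaussianity is a promise about $2^d$ directions. A typical PCP reduction controls all directions when the formula is unsatisfiable, and exhibits one good direction when it is satisfiable. We must control all directions in the satisfiable case too.

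**Contributions** We prove four results.

**Pseudo-independent documents from 3SAT:** We construct documents whose words are conditionally independent, up to $o(1)$, as far as any product of bounded functions can tell. Their topics are nevertheless hard to find (Theorem 4.1).

**Lower bound for LKP:** For every large fixed $k$, learning at $\beta=k/4$ takes superpolynomial time under the randomized Exponential Time Hypothesis. A weaker hypothesis excludes quasi-polynomial time at the statistical threshold $\beta=\Theta(\ln k)$ (Theorem 5.1).

**Nearly matching upper bound:** For constant accuracy and mass $\Omega(1/k)$ near each vertex, $\beta\ge Ck\ln^2k$ permits a polynomial time learner (Theorem 6.1).

**Robust mean estimation:** With an $\eta$ fraction of outliers, $L_1$ error $o(\eta^{2/3})$ is intractable for sub-Gaussian distributions, although $O(\eta\sqrt{\ln(1/\eta)})$ is statistically attainable (Theorem 7.1).

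## 2. Related work

Polynomial time algorithms for **LKP** (Bhattacharyya & Kannan, 2020a; Bakshi et al., 2021; Bhattacharyya et al., 2023) bound the noise through its second moments and need it to be polynomially small in $k$. Hardness for estimating well-behaved mixtures is usually shown in restricted models or from cryptography (e.g., Gupte et al., 2022). Hopkins & Li (2019) began the worst-case study of robust mean estimation. Their result for estimation itself concerns resilient distributions and assumes a new "unique" form of the Small Set Expansion Hypothesis. We know of no earlier reduction from 3SAT that produces fully sub-Gaussian noise.

The closest precursor of Theorem 4.1 is the quasi-random PCP of Khot (2006), which replaced the random 3SAT hypothesis of Feige (2002) in several applications. It gives pseudo-independence for unsatisfiable formulas. Chan (2016) gives a related guarantee for pairwise independent subgroups, with negated literals. We describe the satisfiable case as well, and allow codes of logarithmic dimension.

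Several ingredients are borrowed.

- Rank gaps through moment matrices appear in (Austrin & Khot, 2014; Guruswami et al., 2026), and uniqueness promises for codes in (Kudria & Luo, 2026). We need uniqueness, an unbounded gap and nearly linear dimensions together.
- Recovering a few points from power sums is the classical BCH idea. As we recall, it also drives a 2026 reduction to the closest vector problem by OpenAI.
- Packing equations into one polynomial identity follows (Gennaro et al., 2013), and the block encoding in Lemma 4.4 follows (Guruswami et al., 2024).
- Lemma 4.5 uses the secret sharing idea of (Beimel et al., 2005).
- Subspace encodings, agreement arguments and Gowers norms are established PCP tools (Khot et al., 2017; Impagliazzo et al., 2012; Samorodnitsky & Trevisan, 2009).

## 3. Preliminaries

### 3.1. The LKP problem

We write $\|\cdot\|$ for the $L_1$ norm.

**Definition 3.1 (LKP).** Let $\mathbf K\subset\mathbb R^d$ have vertices $\mathbf M_1,\dots,\mathbf M_k$, $k\ge2$, and $L_1$ diameter $\nu$. A sample is $\mathbf A=\mathbf P+\mathbf u$, where $\mathbf P=\sum_\ell\mathbf W_\ell\mathbf M_\ell$, the weights $\mathbf W$ come from a possibly discrete prior on the simplex, and $\mathbb E[\mathbf u\mid\mathbf P]=0$. The model has parameters $(\varepsilon,\gamma,\beta)$ if:

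- **(Well Separated)** Each vertex is farther than $2\varepsilon\nu$ from the convex hull of the others.
- **(Vertex Proximate)** $\Pr[\mathbf W_\ell>1-\varepsilon^2/12]\ge2\gamma$ for each $\ell$.
- **(Aggregate Sub-gaussian)** With $n$ iid samples, the mean $\bar{\mathbf u}$ of any fixed $\gamma n$ perturbations satisfies $\Pr[v\cdot\bar{\mathbf u}\ge\lambda\nu]\le6e^{-\beta\lambda^2\gamma n}$ for all $\lambda\ge0$ and $v\in\{\pm1\}^d$.

**Definition 3.2 (Learner).** A learner receives $k,\varepsilon,\gamma,\beta,\nu$ and samples. With probability $0.99$ it must output $k$ points within Hausdorff distance $\varepsilon\nu$ of the vertex set.

Theorem 4.1 of (Bhattacharyya & Kannan, 2020b) gives a learner whenever $\beta\ge C\ln(1/\gamma)/\varepsilon^4$. It uses $O\big(d/(\beta\gamma\varepsilon^4)+\ln(k)/\gamma\big)$ samples.

### 3.2. Hypotheses and tools

Our formulas have $N$ variables and $O(N)$ clauses. By sparsification (Impagliazzo et al., 2001), the randomized Exponential Time Hypothesis (**rETH**) excludes randomized time $2^{o(N)}$ for them. The weaker hypothesis $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{N^\delta})$, which we call **(H)**, excludes time $2^{N^\delta}$ for some $\delta>0$.

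Let $\mathbb F=\mathbb F_2$, and let $\mathbb V$ be a finite vector space over $\mathbb F$.

**(T1) Multilinear maps.** A nonzero $t$-linear map on $\mathbb V$ is nonzero at a uniform tuple with probability at least $2^{-t}$. It therefore vanishes on the span of $L$ uniform vectors with probability at most $(1-2^{-t})^{\lfloor L/t\rfloor}$.

For a map $T$ from $\mathbb V^t$ to an $\mathbb F$-vector space, let $\mathrm{rej}(T)$ be the probability over uniform $u_0,\dots,u_t$ that, in some slot $i$,
$$T(\dots,u_0+u_i,\dots)\ne T(\dots,u_0,\dots)+T(\dots,u_i,\dots).$$
Then $T$ differs from a $t$-linear map on an $O_t(\mathrm{rej}(T))$ fraction of tuples. For $t=1$ this is (Blum et al., 1993). In general, correct the first slot, view the result as a map of the other slots with values in linear maps, and induct.

**(T2) Symmetric functions.** If $F\in[0,1]$ is a symmetric function of $r$ iid variables and $h\in[0,1]$ depends on $q$ of them, then $|\mathrm{Cov}(F,h)|\le\lfloor r/q\rfloor^{-1/2}$. To see this, average $h$ over disjoint groups and apply Cauchy–Schwarz.

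**(T3) Gowers norms.** For $f:\mathbb V\to\mathbb C$ put $\Delta_af(y)=f(y+a)\overline{f(y)}$ and $\|f\|_{[r]}^{2^r}=\mathbb E\,\Delta_{a_1}\cdots\Delta_{a_r}f(y)$. For $r\ge2$ this norm bounds every Fourier coefficient. A *phase of degree $e$* is $e^{2\pi iP}$, where all $(e+1)$-fold differences of $P:\mathbb V\to\mathbb R/\mathbb Z$ vanish. Then $P-P(0)$ takes values in $2^{-e}\mathbb Z/\mathbb Z$.

Tao & Ziegler (2012) prove that for all $r,\eta$ there is $\tau>0$, independent of $\mathbb V$, such that $|f|\le1$ and $\|f\|_{[r]}\ge\eta$ imply correlation at least $\tau$ with a phase of degree $r-1$. Repeatedly conditioning on such phases gives the usual decomposition $f=f'+f''$. Here $\|f''\|_{[r]}\le\eta$, $|f'|\le1$, and $f'$ is a combination of $O_{r,\eta}(1)$ phases of degree $r-1$ with coefficients of modulus at most $1$.

## 4. Pseudo-independent documents from 3SAT

**Notations:** The integers $t,m$ are fixed, and $O(\cdot)$ may depend on them. Every $o(1)$ tends to zero as $N\to\infty$, uniformly over formulas, functions and labelings. We write $\tilde N$ for $N(\log N)^{O(1)}$, and $\mathbb Ef$ for the uniform average of a function on the vocabulary.

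### 4.1. An intuitive description of the reduction

1. We encode the satisfying assignment as a tensor $Z^*$, and sample linear functionals, called *shifts*, that are biased at no other nonzero tensor.
2. A word is a small subspace together with a functional supported on it. Evaluating $Z^*$ splits the vocabulary into two halves.
3. The functionals in a document form a codeword, up to shifts. No single word reveals the shifts.
4. A function of words that detects this dependence must come from a tensor at which the shifts are biased. That tensor can only be $Z^*$.

### 4.2. The main theorem

**Definition 4.1.** Random words $\omega_1,\dots,\omega_m\in\Omega$ are *pseudo-independent with laws* $\pi_1,\dots,\pi_m$ if, for all $f_z:\Omega\to[-1,1]$,
$$\mathbb E\prod_zf_z(\omega_z)=\prod_z\mathbb E_{\pi_z}f_z+o(1).$$

**Theorem 4.1.** *Let $t=2$ and $a_t=6/7$, or let $t$ be a multiple of $3$ and $a_t=18/t$. Let $\mathcal C\subsetneq\mathbb F^m$ be a linear code whose dual has distance at least $t+2$. A randomized polynomial time reduction maps a formula to a polynomial time sampler of documents $(\omega_1,\dots,\omega_m)\in\Omega^m$, with $|\Omega|\le2^{N^{a_t+o(1)}}$, such that:*

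*(i) If the formula is unsatisfiable, the words are pseudo-independent with uniform laws.*

*(ii) If it is satisfiable, then with probability $\Omega(1/N)$ there are $\sigma:\Omega\to\{\pm1\}$ with $\mathbb E\sigma=o(1)$, and a hidden uniform codeword $c\in\mathcal C$ drawn with each document, with the following properties. Given $c$, the words are pseudo-independent with laws $p_{c_1},\dots,p_{c_m}$, where $p_b\propto1+(-1)^b\sigma/2$. The exact law of $\omega_z$ given $c$ depends on $c$ only through $c_z$.*

**Corollary 4.2.** *Suppose that in case (ii) an algorithm reads documents, runs in time $T$, and with probability $1/2$ outputs $O(1)$ sign vectors, one of which has $\mathbb E[w\sigma]\ge1/2$. Then satisfiability can be decided in randomized time $T\cdot\mathrm{poly}(N,|\Omega|)$.*

**Proof:** Let $S$ be the support of a nonzero dual codeword. For each output $w$, estimate $\mathbb E\prod_{z\in S}(w(\omega_z)-\mathbb Ew)$ from $N$ fresh documents. It is $o(1)$ for all $w$ in case (i), and $(\mathbb E[w\sigma]/2)^{|S|}+o(1)$ in case (ii). Repeat the reduction $O(N)$ times. ∎

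The theorem rests on five lemmas.

### 4.3. Isolating one tensor

**Lemma 4.3 (Unique rank gap).** *Let $r=\lfloor\log_2\log_2N\rfloor$. One can construct a linear space of matrices over $\mathbb F$, with at most $\tilde N$ rows and columns, as follows. If the formula is unsatisfiable, every nonzero member has rank greater than $r$. If it is satisfiable, then with probability $\Omega(1/N)$ exactly one nonzero member has rank at most $r$, and it has rank one.*

**Proof:** Using one new variable per clause, write the formula as $O(N)$ equations $A_iB_i=C_i$ between affine forms, preserving the number of solutions. Add random affine equations, so that a satisfiable formula retains exactly one solution with probability $\Omega(1/N)$ (Valiant & Vazirani, 1986).

Choose distinct irreducibles $\pi_i\in\mathbb F[X]$ of degree $O(\log N)$, with product $\pi$. Let $q_1,q_2,q_0$ have degree below $\deg\pi$ and residues $A_i,B_i,C_i$ modulo $\pi_i$. The equations hold exactly when $q_1q_2=q_0+\pi h$ for some, necessarily unique, $h$ of degree below $\deg\pi$. Treat the coefficients of $h$ as further variables. We obtain one identity
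$$q_1(x)q_2(x)=q_3(x)\quad\text{in }\mathbb F[X],\qquad x\in\mathbb F^{N_1},\tag{1}$$
with each $q_i$ affine in $x$. Both $N_1$ and the degrees are $O(N\log N)$.

Let $\mathcal L$ be the space of affine forms in $x$, let $E=\mathbb F(X)$, and let $R=2^r$. Put $g_s=\sum_iX^{i2^s}x_i$ for $s\ge0$, and set $g_{-\infty}=1$ and $2^{-\infty}=0$.

A matrix $G$ is a family of linear maps $G_{j,e}:\mathcal L\to\mathbb F[X]$, for $0\le j\le R$ and $e\in\{0,1\}$, with values of degree at most $RN_1+\deg q_1$. Its rank is that of the combined $\mathbb F$-linear map. Extend each $G_{j,e}$ to $\mathcal L\otimes E$, and impose:

- **(R1)** For $s\in\{-\infty,0,\dots,r\}$, the value $G_{j,e}(g_s)$ depends only on $e$ and $j+2^s$.
- **(R2)** $G_{j,1}(1)=G_{j,0}(q_1)$ and $G_{j,1}(q_2)=G_{j,0}(q_3)$.
- **(R3)** $G_{0,0}(1)$ is a constant polynomial.

A solution $x$ of (1) gives the rank one member $G_{j,e}(\ell)=g_0(x)^jq_1(x)^e\ell(x)$.

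Conversely, let a member $G$ have rank at most $r$ and kernel $\mathcal N$. In a basis of $\mathcal L/(\mathcal N+\mathbb F\cdot1)$, the coordinates of $g_0$ are polynomials that are linearly independent over $\mathbb F$, because the $x_i$ span this quotient. The coordinates of $g_s$ are their $2^s$-th powers. Their Moore determinant is nonzero, so each of
$$\{1,g_0,\dots,g_{r-1}\},\qquad\{1,g_1,\dots,g_r\}\tag{2}$$
spans $(\mathcal L/\mathcal N)\otimes E$.

Let $\Psi$ be the $E$-linear map from $\mathrm{span}(1,T,T^2,T^4,\dots,T^R)$ onto this space that sends $T^{2^s}$ to $g_s$. By (R1), there are functionals $\phi_e$ on polynomials in $T$ of degree at most $2R$ with
$$G_{j,e}(\Psi p)=\phi_e(T^jp).$$
By (2), $\ker\Psi$ contains a monic $p_0$ of degree $R$. Since $\phi_e(T^jp_0)=0$ for $j\le R$, the functional $\phi_e$ factors through $E[T]/(p_0)$. The powers $T^j$, $j<R$, span that quotient, so $\phi_e$ factors further through $\mathcal A=E[T]/(\ker\Psi)$. Inverting $\Psi$ gives an $E$-linear map $\Theta:\mathcal L\otimes E\to\mathcal A$ that kills $\mathcal N$ and satisfies
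$$\Theta(g_s)=T^{2^s},\qquad G_{j,e}(\ell)=\phi_e(T^j\Theta(\ell)).$$

The map $\ell\mapsto\Theta(\ell)^2$ is $\mathbb F$-linear on $\mathcal L$. Its $E$-linear extension kills $\mathcal N$, sends $1$ to $1$, and sends $g_{s+1}$ to $\Theta(g_s)^2=\Theta(g_{s+1})$ for $0\le s<r$. By (2) it equals $\Theta$. Thus every $\Theta(x_i)$ is idempotent.

These idempotents generate $\mathcal A$, since $T=\sum_iX^i\Theta(x_i)$. Hence $\mathcal A$ is the algebra of $E$-valued functions on a set $S\subseteq\mathbb F^{N_1}$ with $|S|\le R$, and
$$G_{j,e}(\ell)=\sum_{x\in S}w_e(x)\,g_0(x)^j\ell(x)$$
for some $w_e(x)\in E$. The values $g_0(x)$ are distinct. By Vandermonde, (R2) gives $w_1=q_1w_0$ and $w_0(q_1q_2-q_3)=0$ on $S$. So $w_0$ is supported on solutions of (1). If there is none, $G=0$. If there is one, (R3) forces its weight to be $0$ or $1$. ∎

From now on we assume (1) has at most one solution. For a subspace $U\subseteq\mathbb F^J$, put $\mathbb T(U)=\mathbb F^{J_0}\otimes U^{\otimes t}$.

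**Lemma 4.4 (Shifts).** *There are $J_0,J\le N^{a_t+o(1)}$ with $J\ge N^{\Omega(1)}$, a tensor $Z^*\in\mathbb T(\mathbb F^J)$, and a sampler of shifts $s\in\mathbb T(\mathbb F^J)$, each given as a sum of $(\log N)^{O(1)}$ product tensors, such that*
$$\mathbb E(-1)^{\langle Z,s\rangle}=o(1)\quad\text{for all }Z\notin\{0,Z^*\}.$$
*If (1) has no solution, $Z^*=0$. Otherwise $\mathbb E(-1)^{\langle Z^*,s\rangle}=1/2+o(1)$.*

**Proof:** We first sample a functional of $G$. Start with $u^\top Gw$, where $u,w$ come from $(1/\log N)$-biased multisets of size $\tilde N$ (Naor & Naor, 1993). Its bias is $2^{-\mathrm{rank}\,G}+o(1)$.

Conditions (R1)–(R3) consist of polylogarithmically many polynomial identities, each with two terms and degree $\tilde N$. For each identity, evaluate the difference of its sides at a random point of an extension field of size $\tilde N$ exceeding twice the degree, and apply a random $\mathbb F$-linear functional. Add $\lceil\log N\rceil$ independent copies of each such check. This preserves the bias of members and makes that of nonmembers $o(1)$.

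Expanding in a basis of the extension field writes the result as a sum of polylogarithmically many terms $u^\top Gw$. The vectors $u,w$ come from two lists of length $\tilde N$, which we take as the rows of matrices $H,H'$.

Next we encode $G$ linearly and injectively as a tensor $Z$, with two properties.

- (a) Each entry of $HGH'^\top$ is the pairing of $Z$ with a product tensor.
- (b) The encodings are exactly the solutions of $O(1)$ array identities. Contracting such an identity with one vector per index gives a sum of $O(1)$ product functionals of $Z$.

This suffices. A violated identity contracts to a nonzero multilinear form, whose bias is at most $1-\Omega(1)$. So we add $\lceil\log N\rceil$ random contractions of each identity. In both encodings below, padding entries form $O(1)$ product sets, and we require them to vanish as part of (b).

*Case $t=2$.* Let $h=\lceil N^{1/7}\rceil$. Pad $G,H,H'$ to $h\times h$ arrays of $J\times J$ blocks, with $J=N^{6/7+o(1)}$. Let $H_a$ and $H'_{a'}$ range over the blocks of $H$ and $H'$, together with $H_0=H'_0=I$. Store
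$$Z_{a,i,a',i'}=H_aG_{i,i'}H_{a'}'^\top,$$
with $(a,i,a',i')$ indexing the first factor, so $J_0=O(h^6)$. An entry of $HGH'^\top$ sums one fixed position over a set of these blocks, which gives (a). The identity $Z_{a,i,a',i'}=H_aZ_{0,i,0,i'}H_{a'}'^\top$ contracts to two product functionals, which gives (b).

*Case $t=3b$.* Let $J=\lceil N^{3/b}\rceil$. List the entries of $G$ in a vector $x$ indexed by $[J]^b$, and write those of $HGH'^\top$ as $\mathbf Hx$, with $\mathbf H$ indexed by $[J]^b\times[J]^b$. Store $x$, the array $(\mathbf H_{p,i}\,x_{i'})$, and the $b$ arrays obtained from it by summing successively over $i_1=i_1',\dots,i_b=i_b'$. The last is $\mathbf Hx$, which gives (a).

Each array occupies its own slice of the first factor, with unused indices fixed. Before each summation, also store a copy whose two summed indices are moved into the first factor. Then $J_0=O(J^2)$, and every product, copy or summation identity contracts to two product functionals. ∎

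### 4.4. The documents

A *label* on $U$ is a linear functional on $\mathbb T(U)$, equivalently a $t$-linear map $U^t\to\mathbb F^{J_0}$. It is *legal* if it is zero or the restriction of $Z^*$.

Let $L=\lceil\log N\rceil$. Let $\rho$ be the square of a polylogarithmic upper bound, at least $L$, on $\dim U_0$ below. The vocabulary is
$$\Omega=\{(U',y):\ U'\subseteq\mathbb F^J,\ \dim U'=\rho,\ y\in\mathbb T(U')\}.$$
A document is sampled as follows.

1. Draw a list of $L$ shifts. Let $U_0$ be spanned by the vectors of $\mathbb F^J$ in their product decompositions and by $L$ uniform vectors. Let $D$ denote the list together with $U_0$.
2. Draw $m$ groups of $L$ uniform vectors, called the *core*. The groups span $V_1,\dots,V_m$, with sum $V_0$. Draw $\rho-mL$ further uniform vectors $x_i$. Put $U=U_0+V_0+\mathrm{span}(x_i)$ and $B=(D,U)$.
3. For $z\in[m]$, put $U_z=V_0+\mathrm{span}(x_i+u_{z,i})$, with all $u_{z,i}$ independent and uniform in $U_0$.
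4. Draw $s_1,\dots,s_m$ independently from the list. Draw $y=(y_z)$ uniformly subject to
$$y_z\in\mathbb T(U_z),\qquad(y_z+s_z)_z\in\mathcal C\otimes\mathbb T(U).\tag{3}$$
Output $\omega_z=(U_z,y_z)$.

The draw is *regular* if $\dim U=\dim U_0+\rho$ and the tuples $(u_{z,i})_z$ span $U_0^m$. This has probability $1-o(1)$. For other draws, output independent uniform words.

Given the core and a $B$ of full dimension, the $U_z$ are independent uniform complements of $U_0$ in $U$ containing $V_0$. Write $b_D(\mu)$ for the average of $(-1)^{\mu(s)}$ over the list.

**Lemma 4.5.** *Fix a regular draw of everything except $y$.*

*(a) System (3) is solvable, and each $y_z$ is uniform in $\mathbb T(U_z)$. The law of $y$ is invariant under adding $c\otimes a$, for $c\in\mathcal C$ and $a\in\mathbb T(V_0)$.*

*(b) For labels $\lambda_z$ on $U_z$, the mean of $\prod_z(-1)^{\lambda_z(y_z)}$ is zero unless they extend to labels $(\mu_z)_z\in\mathcal C^\perp\otimes\mathbb T(U)^*$. In that case it is $\prod_z(-1)^{\mu_z(s_z)}$, and the extension is determined by any $m-1$ of the pairs $(U_z,\lambda_z)$.*

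**Proof:** Regularity makes $U\to\bigoplus_zU/U_z$ surjective. So $U$ has a basis such that each $U_z$ is spanned by basis vectors and each basis vector lies outside at most one $U_z$. Each basis tensor of $\mathbb T(U)$ then lies outside $\mathbb T(U_z)$ only for $z$ in a set $I$ with $|I|\le t$.

System (3) splits over basis tensors. For each, it asks for a codeword with prescribed values on $I$. Any $t+1$ coordinates of a uniform codeword are independent and uniform, which gives solvability and uniformity. Invariance is immediate.

The formula in (b) is character orthogonality, using that the annihilator of an intersection is the sum of the annihilators. If two extensions agree on $U_z$ for all $z\ne j$, their difference at a basis tensor is a dual codeword supported on $I\cup\{j\}$. It is therefore zero. ∎

**Lemma 4.6 (Agreement).** *Fix the core and $\tau>0$. Let $\lambda$ assign a label to every subspace, and let $\mu$ assign a label on $U$ to every $B$. Put $U'=V_0+\mathrm{span}(x_i)$, and let $\mathcal E$ be the event that $\dim U=\dim U_0+\rho$ and $\lambda(U')=\mu(B)|_{U'}$. There is a set $\mathcal G$ of at most $1/\tau$ tensors, determined by $x_1,\dots,x_L$, such that*
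$$\Pr[\mathcal E,\ \mu(B)\notin\mathcal G|_U]\le O(\tau)+o(1).$$

**Proof:** Fix $x_1,\dots,x_i$, and let $h$ be a function of the remaining $x$'s. Conditioning on $D$ and on these vectors modulo $U_0$ retains only the characters trivial on $U_0$. A nontrivial character is retained with probability at most $2^{-L}$. As $B$ is determined by this information,
$$\mathbb E\big|\mathbb E[h\mid B]-\mathbb Eh\big|^2\le2^{-L}\,\mathbb E|h|^2.\tag{4}$$

Let $Y_i=V_0+\mathrm{span}(x_1,\dots,x_i)$. Call a label $\alpha$ on $Y_i$ *popular* if $p_\alpha=\Pr[\lambda(U')|_{Y_i}=\alpha\mid Y_i]\ge\tau$. Let $q_\alpha$ be the corresponding probability for $\mu(B)$. By (4), the conditional probability that $\mathcal E$ holds with an unpopular restriction is at most
$$\sum_{\alpha:\,p_\alpha<\tau}\big(p_\alpha q_\alpha+2^{-L/2}\sqrt{p_\alpha q_\alpha}\big)\le\tau+o(1).\tag{5}$$

For popular $\alpha$ on $Y_L$, let $T_\alpha(u_1,\dots,u_t)$ be the value at $(u_1,\dots,u_t)$ of the unique popular extension of $\alpha$ to $Y_L+\mathrm{span}(u_1,\dots,u_t)$. Set it to zero if there is no unique such extension.

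Given $Y_{L+t}$ of full dimension, the vectors $x_1,\dots,x_{L+t}$ are iid uniform in it, conditioned on an event of probability at least $1/4$. By (T1), its at most $1/\tau$ popular labels have distinct restrictions to $Y_L$ with probability $1-o(1)$. Apply (5) for $i=L$ and $i=L+t$. Outside probability $2\tau+o(1)$, the event $\mathcal E$ implies that $\alpha=\lambda(U')|_{Y_L}$ is popular and
$$T_\alpha(x_{L+1},\dots,x_{L+t})=\lambda(U')(x_{L+1},\dots,x_{L+t}).\tag{6}$$

An invertible linear change of the vectors $x_i$, $i>L$, preserves their law and fixes $U'$, $B$ and $Y_L$. So (6) holds, with the same error bound, at each tuple in the test of (T1) formed from $x_{L+1},\dots,x_{L+t+1}$. The multilinear map $\lambda(U')$ passes that test. Let $\mathcal E_\alpha$ be the event that $\mathcal E$ holds with restriction $\alpha$. Applying (T2) to each $\mathcal E_\alpha$ gives
$$\mathbb E\sum_{\alpha\text{ popular}}\Pr[\mathcal E_\alpha\mid Y_L]\,\mathrm{rej}(T_\alpha)\le O(\tau)+o(1).$$
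Let $Z_\alpha$ be a $t$-linear map nearest to $T_\alpha$, and let $\mathcal G$ consist of these maps. By (T1) and (T2), we may replace $T_\alpha$ by $Z_\alpha$ in (6) at a further cost of $O(\tau)+o(1)$.

Finally, condition on a full-dimensional $B$ and on $x_1,\dots,x_L$. On $\mathcal E$, this fixes $\alpha=\mu(B)|_{Y_L}$. The remaining vectors are iid uniform in $U$, conditioned on a symmetric event of probability at least $1/4$. If $\mu(B)\ne Z_\alpha|_U$, then (T1) and (T2) show that, with conditional probability at least $2^{-t}\Pr[\mathcal E\mid B,x_1,\dots,x_L]-o(1)$, the event $\mathcal E$ holds and the two maps differ at $(x_{L+1},\dots,x_{L+t})$. Averaging and comparing with the previous paragraph proves the lemma. ∎

Fix $\xi\in\mathbb F^m$. For complex functions $f_z$ on $\Omega$ with $|f_z|\le1$, define
$$\Lambda(f)=\mathbb E\Big[\mathbf 1_{\rm regular}\prod_z(-1)^{\xi_z\langle Z^*,s_z\rangle}f_z(\omega_z)\Big].$$

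**Lemma 4.7.** *Let $f_z(U',y)=\theta_z(U')(-1)^{\lambda_z(U')(y)}$. Suppose that, for some $j$, $\theta_j$ vanishes wherever $\lambda_j$ is legal. Then $\Lambda(f)=o(1)$, even conditionally on the core.*

**Proof:** Let $\mu$ be the $j$-th component of an extension in $\mathcal C^\perp\otimes\mathbb T(U)^*$ of the labels $\lambda_z(U_z)$, $z\ne j$, or zero if none exists. Given the core and $B$, the other subspaces are independent of the vectors $x_i+u_{j,i}$. We may thus average over deterministic choices $\mu(B)$ and apply Lemma 4.6 to these vectors, with $U'=U_j$.

Average over $y$ and the $s_z$ using Lemma 4.5(b). The result has modulus at most $|b_D(\mu+\xi_jZ^*)|$. It vanishes unless $\mathcal E$ holds and $\lambda_j(U_j)$ is illegal. The set $\mathcal G$ is independent of $D$, so
$$|\Lambda(f)|\le O(\tau)+o(1)+\tau^{-1}\max_{Z\notin\{0,Z^*\}}\mathbb E|b_D(Z)|.$$
By Lemma 4.4, $\mathbb E\,b_D(Z)^2\le1/L+o(1)$ for these $Z$. Let $N\to\infty$ and then $\tau\to0$. ∎

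### 4.5. Proof of Theorem 4.1

We have $|\Omega|\le2^{\rho J+J_0\rho^t}$, as required. Put $\sigma(U',y)=(-1)^{\langle Z^*,y\rangle}$. If $Z^*\ne0$, then $\mathbb E\sigma=o(1)$ by (T1).

For a regular draw with $Z^*|_{V_0}\ne0$, define $c_z=\langle Z^*,y_z+s_z\rangle$. Otherwise let $c$ be an independent uniform codeword. By Lemma 4.5(a), $c$ is uniform in $\mathcal C$ given everything except $y$. Moreover, the law of $(c,\omega_z)$ is invariant under adding to $c$ a codeword that vanishes at $z$. This proves the last assertion of (ii).

Define $\Lambda^*(f)=\prod_z\mathbb Ef_z$ if $Z^*=0$, and otherwise
$$\Lambda^*(f)=\sum_{v\in\mathcal C^\perp}2^{-|v+\xi|}\prod_z\mathbb E[f_z\sigma^{v_z}],$$
where $|\cdot|$ is Hamming weight. We shall prove
$$\Lambda(f)=\Lambda^*(f)+o(1).\tag{7}$$
This gives (i) directly. For (ii), apply (7) to the functions $f_z\sigma^{\xi_z}$ to get
$$\mathbb E\Big[(-1)^{\xi\cdot c}\prod_zf_z(\omega_z)\Big]=\mathbb E_{c\in\mathcal C}\Big[(-1)^{\xi\cdot c}\prod_z\big(\mathbb Ef_z+\tfrac12(-1)^{c_z}\mathbb E[f_z\sigma]\big)\Big]+o(1).$$
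Fourier inversion in $\xi$ then gives (ii).

Let $\mathcal P_e$ be the class of functions that on each $\mathbb T(U')$ equal a phase of degree $e$ times a number $\theta(U')$ of modulus at most $1$. Let $\delta_e$ be the supremum of $|\Lambda-\Lambda^*|$ over $\mathcal P_e^m$.

**Step 1: Characters.** We show $\delta_1=o(1)$. Split each $f_z$ according to whether its label is zero, nonzero and legal, or illegal. A term with an illegal part has $\Lambda^*=0$, and $\Lambda=o(1)$ by Lemma 4.7.

It remains to treat $f_z=\theta_z\sigma^{v_z}$. If $Z^*\ne0$, averaging over $y$ and the $s_z$ gives, outside probability $o(1)$,
$$\mathbf 1[v\in\mathcal C^\perp]\ b_D(Z^*)^{|v+\xi|}\prod_z\theta_z(U_z).$$
Here $b_D(Z^*)\to1/2$ in probability. If $Z^*=0$, only the last product is present.

The $U_z$ are independent given the core and $B$. By (4) with $i=0$, followed by (T2) for the core, the conditional mean of $\theta_z(U_z)$ is within $o(1)$ of $\mathbb E\theta_z$ in mean square. This proves (7) for $\mathcal P_1$.

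**Step 2: From characters to phases.** We first record a consequence of (T1). Given $U_j$, the core is within $o(1)$ in total variation of iid uniform vectors of $U_j$. So uniform elements $a_i\in\mathbb T(V_i)$ are nearly independent, and every nontrivial character of $\mathbb T(U_j)$ has mean $o(1)$ at each of them. For any $F$ we have $\mathbb E_y\Delta_aF(y)=\sum_\lambda|\hat F(\lambda)|^2(-1)^{\lambda(a)}$. Replacing directions one at a time gives:

($*$) In the average defining a Gowers norm on $\mathbb T(U_j)$, drawing some or all of the $a_i$ from $\mathbb T(V_i)$ changes the value by $o(1)$.

Now let $2\le e\le m-2$ and assume $\delta_{e-1}=o(1)$. Fix $\eta>0$, and take $\tau$ from (T3) for the norm $\|\cdot\|_{[e]}$. Write $f_z=f_z'+f_z''$, where $f_z'$ retains the subspaces on which the phase $e^{2\pi iP}$ has norm at least $\eta$.

On such a subspace, $\kappa=\mathbb Ee^{2\pi i(Q-P)}$ has modulus at least $\tau$ for some $Q$ of degree $e-1$, and
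$$e^{2\pi iP(y)}=\kappa^{-1}\,\mathbb E_h\,e^{2\pi i(P(y)-P(y+h)+Q(y+h))}.$$
Thus $\tau f_z'$ is an average of members of $\mathcal P_{e-1}$, and $|(\Lambda-\Lambda^*)(f')|\le\tau^{-m}\delta_{e-1}$.

Each of the $m$ remaining telescoping terms has arguments in $\mathcal P_e$, one of which is some $f_j''$. For such a term, $\Lambda^*=O(\eta)$. To bound $\Lambda$, choose $c'\in\mathcal C$ with $c'_j=1$. Fix everything except $y$, and apply Cauchy–Schwarz along the subgroups $c'\otimes\mathbb T(V_i)$, $1\le i<e$. This gives
$$|\Lambda|^{2^{e-1}}\le\mathbb E\Big[\mathbf 1_{\rm regular}\prod_z\Delta_{c_z'a_1}\cdots\Delta_{c_z'a_{e-1}}f_z(\omega_z)\Big].$$
Given the core and the $a_i$, every factor is a multiple of a character on each subspace. By Lemma 4.7 with $\xi=0$, the right side is at most $o(1)$ plus the probability that $f_j''$ is nonzero on $U_j$ and its differentiated label is legal.

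That label is additive in $a_1$, so no value is more likely than zero. The probability that it is zero is the Gowers average of the phase with directions $a_1,\dots,a_{e-1}$ and one uniform direction. By ($*$), this is at most $\eta^{2^e}+o(1)$ on the support of $f_j''$. Hence $|\Lambda|^{2^{e-1}}\le2\eta^{2^e}+o(1)$, and
$$\delta_e\le\tau^{-m}\delta_{e-1}+O(\eta)+o(1).$$
Since $\eta$ is arbitrary, $\delta_e=o(1)$.

**Step 3: From phases to all functions.** Fix $j$. For each $i\ne j$, choose a codeword $c^i$ equal to $1$ at $j$ and $0$ at $i$. Adding $\sum_{i\ne j}c^i\otimes a_i$, with $a_i\in\mathbb T(V_i)$, preserves the law of $y$. Afterwards the factor $f_i$ does not depend on $a_i$.

One application of Cauchy–Schwarz for each $a_i$ removes all factors other than $f_j$. Since $y_j$ is uniform, ($*$) yields
$$|\Lambda(f)|^{2^{m-1}}\le\mathbb E_{U'}\|f_j(U',\cdot)\|_{[m-1]}^{2^{m-1}}+o(1).$$
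The same norm controls $\Lambda^*$. Decompose each $f_z$ on each subspace by (T3), with $r=m-1$. Discarding the uniform parts changes both forms by $O(\eta)+o(1)$. What remains is a sum of $O_\eta(1)$ members of $\mathcal P_{m-2}$, to which Step 2 applies. Letting $\eta\to0$ proves (7). ∎

## 5. Ad-Mixtures: Lower bound

**Theorem 5.1 (LKP Lower bound).** *Let $\varepsilon=1/20$ and $\gamma=1/(4k)$.*

*(i) Assume rETH. For every large $k$ and every $C<7/6$, no learner for $\beta=k/4$ runs in time $\exp((\ln d)^C)$. In particular, none runs in time polynomial in $d$.*

*(ii) Assume (H). For every $C$ there is $\delta>0$ such that, for every large $k$, no learner for $\beta=k^\delta$ runs in time $\exp((\ln d)^C)$.*

*Both statements hold for bag-of-words data with a fixed, known prior, and with perturbations that are sub-Gaussian conditionally on each latent point.*

For large $k$, these instances meet every hypothesis of Theorem 4.1 of (Bhattacharyya & Kannan, 2020b). In (i), their learner needs only $O(d+k\ln k)$ samples.

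**Lemma 5.2.** *In case (ii) of Theorem 4.1, let $\mathbf A$ be the vector of word frequencies of a document. Suppose $\frac1m\sum_z(-1)^{c_z}$ stays in an interval of length $4b/\sqrt m$ on a nonempty set $\mathcal C'\subseteq\mathcal C$. For large $N$, conditionally on $c\in\mathcal C'$, every sign vector $v$ and real $x$ satisfy*
$$\mathbb Ee^{xY}\le e^{(1+b^2)x^2/m},\qquad Y=v\cdot(\mathbf A-\mathbb E[\mathbf A\mid c\in\mathcal C']).$$

**Proof:** Suppose first that the words were independent given $c$, with laws $p_{c_z}$. Since $\|p_0-p_1\|\le1$, the mean of $v\cdot\mathbf A$ given $c$ would stay in an interval of length $2b/\sqrt m$. Two applications of Hoeffding's lemma would give the bound $e^{(1+b^2)x^2/(2m)}$.

By pseudo-independence, the true law of $(v(\omega_z))_z$ is within $o(1)$ of this ideal law. For $|x|\le2m$, the function $(e^{xY}-1-xY)/x^2$ is uniformly bounded and Lipschitz on $|Y|\le2$. Both versions of $Y$ are centered, so their moment generating functions differ by $o(1)\,x^2$. The slack in the claimed bound is at least $x^2/(2m)$. For $|x|>2m$, use $|Y|\le2$. ∎

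**Proof (of Theorem 5.1):** Let $u=\lceil t/2\rceil$, and let $m$ be the largest power of two with $m^u\le k/2$. Take the dual extended BCH code
$$\mathcal C=\Big\{\Big(a_0+\mathrm{Tr}\sum_{i=1}^ua_iz^{2i-1}\Big)_{z\in\mathbb F_m}:\ a_0\in\mathbb F,\ a_i\in\mathbb F_m\Big\}.$$
It has at most $2m^u$ words and dual distance at least $2u+2$. Its nonconstant words satisfy $|\sum_z(-1)^{c_z}|\le(2u-2)\sqrt m$ (MacWilliams & Sloane, 1977).

Consider case (ii) of Theorem 4.1. Let $\mathbf M_1$ and $\mathbf M_2$ be the means of $\mathbf A$ given $c=\mathbf 0$ and $c=\mathbf 1$. They are within $o(1)$ of $p_0$ and $p_1$. Given that $c$ is nonconstant, each $c_z$ is uniform, so the mean of $\mathbf A$ is exactly $(\mathbf M_1+\mathbf M_2)/2$. These three means are our latent points.

Add $k-2$ new words, whose indicator vectors are the other vertices. With probability $1/2$, replace the document by $m$ copies of a random new word. We check the three assumptions.

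- We have $\nu=2$, and each vertex is at distance at least $1-o(1)$ from the hull of the others.
- Each vertex has prior mass at least $1/(2k)=2\gamma$.
- Lemma 5.2 with $b=u-1$ bounds each conditional moment generating function by $e^{u^2x^2/m}$. Chernoff's bound gives $\beta=m/u^2$, for every sample size.

A learner returns a point $\hat p$ within $0.1$ of $\mathbf M_1$. Put $w(\omega)=\mathrm{sign}(\hat p_\omega-1/|\Omega|)$. Each disagreement of $w$ with $\sigma$ contributes $(1/2-o(1))/|\Omega|$ to $\|\hat p-p_0\|$. Thus $\mathbb E[w\sigma]\ge0.6-o(1)$, and Corollary 4.2 applies to the $k$ outputs.

For $C\ge1$, satisfiability is therefore decided in time $2^{N^{Ca_t+o(1)}}$. For (i), take $t=2$, so that $\beta=m>k/4$. For (ii), choose $t$ with $Ca_t$ below the exponent in (H). Then $\beta\ge(k/2)^{1/u}/(2u^2)$, and $\delta=1/(2u)$ works. ∎

**Remark 5.1.** The lower bound persists if the learner is given the program that samples the data. It concerns learners that, like the subset enumeration learner, work for all noise laws satisfying the assumptions. It does not apply to LDA with exactly independent words.

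## 6. Upper bound

**Theorem 6.1.** *Let $\iota=\ln(1/(\gamma\varepsilon))$. If $\beta\ge C\iota^2/(\gamma\varepsilon^4)$ for a large absolute constant $C$, a randomized learner uses $d\cdot\mathrm{poly}(1/(\gamma\varepsilon))$ samples and time $\mathrm{poly}(d,1/(\gamma\varepsilon))$.*

**Proof:** The assumptions force $k\le1/(2\gamma)$ and $\varepsilon<1/2$. Put $s^2=c_1\gamma\varepsilon^4\nu^2/\iota^2$, for a small constant $c_1$.

A centered sub-Gaussian variable has a Gaussian bound on its moment generating function (Vershynin, 2010, Lemma 5.5). Apply this to the aggregate and take the $\gamma n$-th root. For large $C$, we get $\mathbb Ee^{x\,v\cdot\mathbf u}\le e^{x^2s^2/2}$ for every sign vector $v$.

Translate by the mean of $O(d)$ samples, so that all points of $\mathbf K$ have norm at most $2\nu$. Write $\Sigma=\mathbb E\mathbf A\mathbf A^\top=\Sigma_P+\Sigma_u$, where $\Sigma_P$ has rank at most $k$. Choose $D_0=O(k\iota\ln(1/c_1))$ with
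$$7^{D_0}>(1+4D_0\nu^2/s^2)^k.$$
By Bernstein's inequality and a union bound, the stated number of samples gives an empirical matrix $\hat\Sigma$ with $|v^\top(\hat\Sigma-\Sigma)v'|\le s^2/D_0$ for all sign vectors $v,v'$.

**Step 1: Choosing directions.** Maintain a matrix $V$ with $D$ sign columns, initially empty. Put
$$T=\hat\Sigma V(V^\top\hat\Sigma V+s^2I)^{-1},\qquad Q=\hat\Sigma-TV^\top\hat\Sigma\succeq0.$$
Find a sign vector $v$ attaining half the maximum of $v^\top Qv$, which takes randomized polynomial time (Nesterov, 1998). If $v^\top Qv\ge20s^2$, append $v$ and repeat.

Each addition multiplies $\det(I+V^\top\hat\Sigma V/s^2)$ by $1+v^\top Qv/s^2\ge21$. For $D\le D_0$, this determinant is at most
$$\det\big(2I+V^\top\Sigma_uV/s^2+V^\top\Sigma_PV/s^2\big)\le3^D(1+4D\nu^2/s^2)^k.$$
Indeed, the first two terms have total trace at most $3D$, and the third has rank at most $k$. So the process stops with $D<D_0$.

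**Step 2: Denoising.** For any sign vector $v$, put $x=T^\top v$ and $w=v-Vx$. At termination,
$$w^\top\hat\Sigma w+s^2\|x\|_2^2=v^\top Qv\le40s^2.$$
Hence $\|x\|_2\le7$, $\|w\|_\infty\le8\sqrt{D_0}$, and $\mathbb E(w\cdot\mathbf P)^2\le104s^2$.

By vertex proximity, $|w\cdot\mathbf P|\ge\frac12\max_\ell|w\cdot\mathbf M_\ell|$ with probability at least $2\gamma$. So $|w\cdot p|\le15s/\sqrt\gamma$ on all of $\mathbf K$. Maximizing over $v$ gives
$$\|TV^\top\mathbf A-\mathbf P\|\le15s/\sqrt\gamma+7\|V^\top\mathbf u\|_2.$$
Apply $TV^\top$ to $O(\ln(k)/\gamma)$ fresh samples. For small $c_1$, with probability as close to one as required, every resulting point is within $\kappa=\varepsilon^2\nu/200$ of its latent point. Also every vertex has such a point within $\zeta=\varepsilon^2\nu/12+\kappa$.

**Step 3: Selecting vertices.** We use the soft hull rule of (Bhattacharyya et al., 2023). Keep a point $p$ if its distance exceeds $\varepsilon^2\nu/6$ from the hull of the points farther than $\varepsilon\nu/4$ from $p$.

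Suppose $p$ is within $\zeta$ of $\mathbf M_\ell$. Separation gives $v\in[-1,1]^d$ with $v\cdot(\mathbf M_\ell-q)\ge2\varepsilon\|\mathbf M_\ell-q\|$ for all $q\in\mathbf K$. Each far point $p'$ then has
$$v\cdot(p-p')\ge2\varepsilon(\varepsilon\nu/4-\zeta-\kappa)-\zeta-\kappa>\varepsilon^2\nu/6,$$
so $p$ is kept.

If $p$ is farther than $\varepsilon\nu/4+\zeta$ from every vertex, the far points include one near each vertex. Their hull is within $\zeta+\kappa<\varepsilon^2\nu/6$ of $p$, so $p$ is discarded.

The kept points thus form $k$ groups, each within $0.3\varepsilon\nu$ of a vertex. Output a maximal subset with pairwise distances greater than $\varepsilon\nu$. ∎

## 7. Robust mean estimation

Call a random vector $X$ with mean $\mu$ *$L_1$-sub-Gaussian* if $\mathbb Ee^{x\,v\cdot(X-\mu)}\le e^{x^2/2}$ for all sign vectors $v$ and real $x$. Suppose each sample is replaced, with probability at most $\eta$, by a draw from an unknown law. Then $\mu$ can be estimated to $L_1$ error $O(\eta\sqrt{\ln(1/\eta)})$ with unbounded computation, and to $O(\sqrt\eta)$ efficiently (Steinhardt et al., 2018). In the Euclidean analogue, error $O(\eta^{1-\delta})$ is attainable in polynomial time for every $\delta>0$ (Diakonikolas et al., 2024).

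**Theorem 7.1.** *Assume rETH. There is $c_0>0$ such that, for every small fixed $\eta$, no algorithm running in time polynomial in $d$ estimates the mean of every $L_1$-sub-Gaussian distribution to error $c_0\eta^{2/3}$ with probability $1/2$.*

**Proof:** For each $r\ge2$ not divisible by $3$, Alon (1994) constructs a set $S\subset\mathbb F^{3r}\setminus\{0\}$ of size $m=\Theta(4^r)$. It has no three elements summing to zero, and its nontrivial character sums are $O(\sqrt m)$. The code $\{(\langle a,z\rangle)_{z\in S}:a\in\mathbb F^{3r}\}$ therefore has dual distance at least $4$. Choose $r$ with $\eta/64\le\eta'=2^{-3r}\le\eta$, and apply Theorem 4.1 with $t=2$.

Declare the documents with $c=\mathbf 0$ to be outliers. They have probability $\eta'$. By Lemma 5.2, the inlier law of $c_2\sqrt m\,\mathbf A$ is $L_1$-sub-Gaussian for an absolute constant $c_2>0$. Up to $o(1)$ in $L_1$, the inlier mean of $\mathbf A$ is
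$$\frac1{|\Omega|}\Big(1-\frac{\eta'}{2(1-\eta')}\,\sigma\Big).$$
An estimate of this vector within $\eta'/10$ determines $\sigma$ on a $0.8-o(1)$ fraction of words, so Corollary 4.2 applies. After scaling, the required accuracy is $c_2\sqrt m\,\eta'/10=\Omega(\eta^{2/3})$. ∎

## 8. Conclusion

At constant accuracy and $\gamma=\Theta(1/k)$, Latent $k$-polytopes are statistically learnable once $\beta$ is of order $\ln k$. Under rETH, the threshold for polynomial time lies between $\Omega(k)$ and $O(k\ln^2k)$. Efficient learners for shorter documents must use more than concentration of linear statistics.

Four questions remain open:

- whether the lower bound follows from $\mathrm{NP}\ne\mathrm{RP}$;
- whether it can be made exponential;
- whether the learner of Section 6 can also attain the optimal sample size;
- whether the exponent $2/3$ in Theorem 7.1 can be lowered to $1/2$.
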